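# Fast First-Order Methods Need $n^3$ Samples to Learn Orthogonal Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Jiang and Sun proved that subgradient descent on an $\ell_1$ objective learns an $n\times n$ orthogonal dictionary from about $n^4$ samples. Their simulations suggested that $n^2$ samples suffice. We show that for fast first-order methods the correct exponent is $3$. Consider any algorithm that reaches its $m\ge n^2$ samples through exact matrix–vector products and does not concentrate its weights on a small subset of them. Up to logarithmic factors, it needs $(n^3/m)^{1/12}$ products to find even a vector correlated with one atom, and a suitable algorithm succeeds with $n^3/m$ products. The lower bound is unconditional and allows data reuse and unlimited computation. It implies that normalized subgradient descent with geometrically decaying steps never approaches an atom when $m=n^{3-\varepsilon}$. The proof extends Gaussian conditioning to sparse data by showing that the support pattern stays hidden for polynomially many adaptive queries.

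## 1 Introduction

Orthogonal dictionary learning asks for an orthogonal matrix $A=[a_1,\dots,a_n]$, given samples $y_i=Ax_i$ with sparse coefficients $x_i$. Spielman et al. (2012) solved the very sparse case by linear programming. When a constant fraction of the coefficients is nonzero, Sun et al. (2015) and Gilboa et al. (2018) recovered the atoms $a_j$ by minimizing a smooth nonconvex function on the sphere. Bai et al. (2018) removed the smoothing. They considered

$$\text{minimize}\quad f(q)=\frac1m\sum_{i=1}^m|q^\top y_i|\quad\text{subject to}\quad\|q\|=1,\tag{1.1}$$

and the Riemannian subgradient method

$$q^{(k+1)}=\frac{q^{(k)}-\eta_kv^{(k)}}{\|q^{(k)}-\eta_kv^{(k)}\|},\qquad v^{(k)}\in\big(I-q^{(k)}q^{(k)\top}\big)\,\partial f(q^{(k)}).\tag{1.2}$$

They proved recovery from random initialization with $\widetilde O(n^4)$ samples, and observed it with $O(n^2)$. Closing this gap is the first problem they pose. They suggest two routes: an analysis tailored to the algorithm, and the use of curvature.

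About $n^2$ samples do suffice for polynomial-time spectral methods built on the fourth-moment tensor (Auddy and Yuan, 2023). The remaining question is whether a few cheap iterations such as (1.2) can do as well. One-pass stochastic gradient descent needs about $n^3$ samples in closely related models (Ben Arous et al., 2021; Ricci et al., 2025). This does not answer the question, because reusing data is known to break one-pass barriers in other problems (Dandi et al., 2024; Kovačević et al., 2026).

### 1.1 Our contribution

Let $Y=[y_1,\dots,y_m]$. A subgradient of (1.1) costs one product $Y^\top q$ and one product $Ys$, with weights $s=\operatorname{sign}(Y^\top q)$. Gradients and Hessian–vector products of any smooth contrast $\sum_i\phi(q^\top y_i)$ also cost $O(1)$ products. We therefore count products. We require the weights to be *spread*, meaning that no linear combination of them concentrates on a small set of samples (Definition 2.1).

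**Theorem 1.1 (Main result, informal version of Theorems 3.1, 3.5 and 3.6).** *Fix the sparsity level $\theta\in(0,1)$, and let $m=n^{3-\varepsilon}$ with $0<\varepsilon<1$.*

1. *A spread method needs $n^{\varepsilon/12-o(1)}$ products to find a unit vector with non-negligible correlation to some atom.*
2. *Some spread method finds an atom to accuracy $o(1)$ with $n^{\varepsilon+o(1)}$ products.*
3. *Randomly initialized subgradient descent with geometrically decaying step lengths stays nearly orthogonal to every atom for all time.*

Thus $n^{o(1)}$ products suffice if and only if $m\ge n^{3-o(1)}$. Within this model, neither curvature, nor momentum, nor a different objective brings a fast method down to $n^2$ samples. Part 2 shows that the number of products in part 1 can be improved at most polynomially.

We prove that subgradient descent is spread whenever its steps have length at least $n^{-1/8}$. We do not prove failure for the much smaller, slowly diminishing steps used by Bai et al. (2018). That case remains open; see Section 5.

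### 1.2 Related work

**Dictionary learning and independent component analysis.** Auddy and Yuan (2023) complement their quadratic upper bound with a nearly quadratic lower bound for low-degree polynomials. Ricci et al. (2025) study one non-Gaussian direction in a Gaussian background. They prove lower bounds for one step of FastICA and for online gradient descent. Dudeja and Hsu (2024) prove sample–pass–memory trade-offs for models of that type, which do not exceed the quadratic rate when memory is linear. We know of no earlier superquadratic lower bound for dictionary learning that allows many adaptive passes over the same data. Wang et al. (2026) give a different warning about nonsmooth objectives: a benign population landscape need not survive sampling.

**Tensor PCA.** The exponent $3$ agrees with the threshold for local methods in fourth-order tensor PCA (Richard and Montanari, 2014; Ben Arous et al., 2020). Wu and Zhou (2024) analyze polynomially many steps of tensor power iteration in that model. Its noise is Gaussian and rotationally invariant. Our data have neither property.

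**Query lower bounds.** Our model is close to the general first-order methods of Celentano et al. (2020) and the matrix–vector model of Simchowitz et al. (2018). Confining an algorithm to a linear span by a rotation goes back to Nemirovski and Yudin (1983). Conditioning a Gaussian matrix on adaptive products is due to Bolthausen (2014) and Bayati and Montanari (2011). The new step here is Proposition 3.3, which makes that conditioning usable for sparse data.

## 2 Preliminaries

**Problem setup.** We observe $Y=AX$, where $X=[x_1,\dots,x_m]$ has independent Bernoulli–Gaussian entries. We rescale them to unit variance:

$$X_{ji}=\sqrt{b_{ji}}\,g_{ji},\qquad g_{ji}\sim\mathsf N(0,1),\qquad \mathbb P(b_{ji}=1/\theta)=\theta=1-\mathbb P(b_{ji}=0).$$

All these variables are independent. We call $B=(b_{ji})$ the support pattern. Write $\bar b_{ji}=b_{ji}-1$, $D_i=\operatorname{diag}(b_{1i},\dots,b_{ni})$ and $\bar D_i=D_i-I$.

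**First-order methods.** The following definition fixes the computational model.

**Definition 2.1.** A *$K$-product method* is a randomized algorithm that accesses $Y$ only through fewer than $K$ products $q\mapsto Y^\top q$ or $s\mapsto Ys$, and outputs a unit vector $\hat a$. Products are exact and adaptively chosen. Any measurable computation is allowed between them. A run is *spread* if every $s$ in the span of its weight vectors satisfies

$$\|s\|_\infty^2\le\tau\|s\|^2,\qquad \tau=Kn^{1/3}/m.$$

The leverage scores of a $K$-dimensional subspace of $\mathbb R^m$ have average $K/m$. The definition lets them exceed this value by a factor $n^{1/3}$.

**Notation.** The sparsity $\theta\in(0,1)$ is fixed and $n\ge n_0(\theta)$. Constants $C,c>0$ depend only on $\theta$. We write $L=\log n$ and take $\operatorname{sign}(0)=0$. The norm $\|\cdot\|$ is the Euclidean or operator norm. An event is *very likely* if it has probability at least $1-e^{-cL^2}$. An intersection of polynomially many such events, with a common $c$, is again very likely.

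## 3 Main Result

**Theorem 3.1 (Lower bound for first-order methods).** *Suppose*

$$n^2\le m\le n^3,\qquad 1\le K\le (n^3/m)^{1/12}/\log^2n.\tag{3.1}$$

*Let $A$ be Haar distributed and independent of $X$. Then every $K$-product method satisfies*

$$\mathbb P\Big(\text{the run is spread and }\ \max_j|\langle\hat a,a_j\rangle|>\log n\,\sqrt{K/n}\Big)\le e^{-c\log^2n}.$$

The proof has three steps.

1. Replace the algorithm by a player who knows $A$ but is confined to the span of the vectors generated so far (Section 3.1).
2. Show that the player learns too little about $B$ to correlate its weights with it (Section 3.2).
3. Deduce that each product adds a nearly isotropic Gaussian direction to the span (Section 3.3).

Section 3.4 applies the result to (1.1), and Section 3.5 gives the upper bound.

**Parameters.** Put

$$N=KL^2,\qquad \zeta=N/\sqrt n,\qquad \Lambda=N\sqrt{m/n}.$$

Condition (3.1) says $N^{12}\le n^3/m\le n$. Direct substitution gives

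$$N\sqrt n\le\Lambda\le \frac n{N^5},\qquad \tau\Lambda\le\frac1{nL^2},\qquad \sqrt m\,\zeta^3\le\frac1{N^3},\qquad nm\zeta^6\le\frac\Lambda N.\tag{3.2}$$

### 3.1 Reduction to a game on the coefficients

The state of the game is a pair of matrices $Q$ and $S$ with orthonormal columns in $\mathbb R^n$ and $\mathbb R^m$, respectively. Both are initially empty. Write $P=QQ^\top$, $P_\perp=I-P$ and $Z=X^\top Q$. The player makes at most $K$ moves, of two kinds.

- A *random move* sets $w=P_\perp\xi$, for a fresh $\xi\sim\mathsf N(0,I_n)$.
- In a *data move*, the player chooses a unit vector $t$ orthogonal to $S$ such that every row of $T=[S,t]$ has squared norm at most $\tau$. Then $w=P_\perp Xt$, and $S$ is replaced by $T$.

In both cases the player sees $w$ and $X^\top w$, and $w/\|w\|$ is appended to $Q$. Consequently $P_\perp XS=0$ after every move.

**Proposition 3.2 (Reduction).** *For Haar distributed $A$, every $K$-product method can be coupled with a randomized player so that, on spread runs, $A^\top\hat a$ lies in the column span of the final $Q$.*

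It therefore suffices to show that the rows of $Q$ stay small.

### 3.2 The support pattern stays hidden

Let $Q_j$, $Z_i$ and $T_i$ denote rows, written as column vectors. Let $\Sigma_i=Q^\top D_iQ$. Call a matrix $T$ *balanced* if, for all $j\ne l$,

$$\Big\|\sum_i\bar b_{ji}T_iT_i^\top\Big\|\le\frac1{\sqrt n},\qquad\Big\|\sum_i\bar b_{ji}\bar b_{li}T_iT_i^\top\Big\|\le\frac1{\sqrt n}.$$

Call a state *regular* if no move has produced $w=0$ and the following hold.

- **(R1)** The entries of $Q$ are at most $L/\sqrt n$ in absolute value, and those of $Z$ are at most $L$.
- **(R2)** For every $i$, each column of the upper triangular part of $\Sigma_i-I$ has norm at most $1/(4\sqrt K)$.
- **(R3)** $S$ is balanced.

In a regular state, $\|Q_j\|^2\le N/n$, $\|Z_i\|^2\le N$ and $\|\Sigma_i-I\|\le1/2$. Define $F\in\mathbb R^{n\times m}$ by

$$F_{ji}=\bar b_{ji}\,Q_j^\top\Sigma_i^{-1}Z_i.\tag{3.3}$$

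For fixed $Q$, the conditional mean of $P_\perp X$ given $B$ and $Z$ is $P_\perp F$. So $F$ measures the departure from Gaussian data, for which it vanishes.

**Proposition 3.3 (Hidden supports).** *Fix a player and a move number. Except with probability $e^{-\Lambda}$, the following holds. If that move is a data move made from a regular state, then $T$ is balanced and every row of $FT$ has norm at most $1/N$.*

### 3.3 Every move produces a generic direction

**Proposition 3.4 (Regularity).** *For every player, it is very likely that all states of the game are regular.*

**Proof of Theorem 3.1.** By Propositions 3.2 and 3.4, it is very likely that a spread run satisfies $|\langle\hat a,a_j\rangle|\le\|Q_j\|\le L\sqrt{K/n}$ for all $j$. ∎

### 3.4 Consequences for subgradient descent

For the $\ell_1$ objective, spreadness follows from a condition on the query points. For subgradient descent that condition can be verified along the trajectory.

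**Theorem 3.5 (The $\ell_1$ objective).** *Assume (3.1).*

*(a) Let $A$ be Haar distributed. Consider any algorithm that evaluates $f$ and its subgradient at fewer than $K/2$ unit vectors $p_1,p_2,\dots$ and outputs a unit vector $\hat a$. Very likely, if $\|p_a\pm p_{a'}\|\ge n^{-3/10}$ for all $a\ne a'$, then $\|A^\top\hat a\|_\infty\le L\sqrt{K/n}$.*

*(b) Let $A$ be any orthogonal matrix, and start (1.2) from a uniformly random point. Choose the step sizes by any rule based on past iterates, values and subgradients, subject to $\eta_k\|v^{(k)}\|\ge n^{-1/8}$. Very likely, $\|A^\top q^{(k)}\|_\infty\le L\sqrt{K/n}$ for all $k<K$.*

*(c) In the setting of (b), use instead $\eta_k\|v^{(k)}\|=h_0\lambda^k$, where $0<h_0\le1$ and $0<\lambda\le1-L/K$. Very likely,*

$$\sup_{k\ge0}\|A^\top q^{(k)}\|_\infty\le n^{-1/24}.$$

The schedule in (c) is the classical one for sharp minima (Goffin, 1977; Shor, 1985). If $m=n^{3-\varepsilon}$, it may decay as slowly as $\lambda=1-n^{-\varepsilon/13}$. The failure probabilities are superpolynomially small, so polynomially many restarts do not help.

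### 3.5 Trading samples for products

**Theorem 3.6 (Upper bound).** *Suppose $n^2L^{24}\le m\le n^3$. There is a $K$-product method with $K\le(n^3/m)L^{26}$ such that, for every orthogonal $A$, with probability $1-o(1)$ the run is spread and $\min_{j,\pm}\|\hat a\pm a_j\|\le1/L$.*

The method iterates on $\widetilde O(n^3/m)$ coupled vectors. It is a low-rank sketch of the fourth-moment spectral approach of Schramm and Steurer (2017) and Auddy and Yuan (2023), followed by a noisy power method in the style of Hardt and Price (2014).

## 4 Proof Highlights

This section explains the argument informally. The proofs are in the appendices.

### 4.1 Where the exponent 3 comes from

Given $B$, the data are Gaussian, so the answer to a data move is Gaussian too. Its mean is essentially $P_\perp Ft$, and its coordinates have variance close to one. Ignore powers of $N$ for the moment. The entries of $F$ have size $n^{-1/2}$. A player who knew $B$ could align $t$ with a row of $F$ and obtain a bias of $\sqrt{m/n}$. Revealing the supports would therefore ruin the bound.

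A player who sees only $Z_i$ knows very little about $b_{ji}$. The posterior odds differ from the prior odds by a factor $1+O(1/n)$. The predictable part of $F_{ji}$ thus has size $n^{-3/2}$, and the achievable bias is $\sqrt{m/n^3}$.

### 4.2 Controlling data reuse

The player also knows that $P_\perp XS=0$. These $O(nK)$ exact constraints couple all the samples. Charging one unit of entropy for each would allow a bias of order $\zeta\sqrt{nK}$, which is too large.

We instead compute the likelihood of the constraints. Given $B$ and $Z$, it is a Gaussian density with covariance close to the identity. Its logarithm can exceed its typical value by at most $\Lambda\ll n$. Events of probability $e^{-2\Lambda}$ under the product posterior therefore remain rare under the true posterior.

Balancedness does not involve $Q$. This lets us establish it before the next direction is revealed, so the induction is not circular.

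## 5 Discussion

**Very small steps.** The schedules of Bai et al. (2018) make more than $n$ products. Since $n$ products reveal $Y$, no bound that only counts products can cover them. We conjecture that they also fail below $n^3$ samples. A proof would have to use the long-time behavior of the dynamics.

**The exact trade-off.** Our bounds on the number of products are $(n^3/m)^{1/12}$ and $n^3/m$. We have not optimized the first exponent. We also do not know whether the spread condition can be dropped.

**Moderate dimensions.** Theorem 3.1 is asymptotic. It says nothing about the dimensions $n\le100$ in which the quadratic rate was observed.

## Appendix A. Technical tools

**Lemma A.1 (Adaptive measurements).** *Let $X$ be a Gaussian vector, possibly degenerate. Let $\ell_1,\ell_2,\dots$ be linearly independent linear functionals. Suppose each one, and the decision to stop, is a measurable function of the earlier values. A transcript $h$ of values then determines a list $\ell^h$ of functionals.*

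*(a) Given the transcript $h$, the law of $X$ is obtained by conditioning on $\ell^h(X)=h$ with $\ell^h$ held fixed.*

*(b) On the set of $h$ for which $\ell^h(X)$ has nonsingular covariance, the transcript has a Lebesgue density. Its value at $h$ is the density of $\ell^h(X)$ at $h$.*

**Proof.** Given the earlier values, the next functional is fixed. This proves (a) by induction. On the set in (b), each successive conditional law is a nondegenerate one-dimensional Gaussian. Multiplying their densities proves (b). ∎

We also use the following facts. For (T1)–(T3) and standard Gaussian matrix estimates, see Vershynin (2018).

**(T1)** There is a set of at most $9^k$ unit vectors $u\in\mathbb R^k$ such that $\|z\|\le2\max_u|u^\top z|$ for all vectors $z$, and $\|M\|\le2\max_u|u^\top Mu|$ for all symmetric $M$.

**(T2)** (Hanson–Wright.) Let $g$ be Gaussian in dimension at most $2n$, with $\|\mathbb Eg\|\le C\sqrt n$ and covariance at most $CI$. If $\|M\|\le C$, then very likely $|g^\top Mg-\mathbb Eg^\top Mg|\le L\sqrt n/4$. Also $\|x_i^\top Mx_i-\operatorname{tr}M\|_{L^p}\le Cp\|M\|_F$ for every fixed $M$ and $p\ge2$.

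**(T3)** (VC inequality.) With probability at least $1-e^{-n}$, the empirical mean of $\operatorname{sign}(p^\top x)\operatorname{sign}(q^\top x)$ is within $C\sqrt{n/m}$ of its expectation for all $p,q$.

**(T4)** (Bai et al., 2018, Proposition 3.5.) For $n^2\le m\le n^3$, with probability at least $1-e^{-cn}$, the Hausdorff distance between $\partial f(q)$ and $\mathbb E\,\partial f(q)$ is at most $C\sqrt{nL/m}$ for all unit $q$.

## Appendix B. Proofs for Section 3.1

**Proof of Proposition 3.2.** Let $W$ be the Gram–Schmidt basis of the vectors in $\mathbb R^n$ that the method has submitted or received. Put $Q=A^\top W$. We maintain the following invariant: given $X$ and the history, including $W$ and $Q$, the matrix $A$ is uniform among orthogonal matrices with $AQ=W$.

Suppose the method requests $Y^\top q$. If $q\notin\operatorname{span}W$, a new column $u$ is appended to $W$. By the invariant, $A^\top u$ is uniform on the unit sphere orthogonal to $Q$, independently of $X$. This is a random move. With the updated matrices, the answer is $ZW^\top q$.

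Suppose the method requests $Ys$. Write $s=Sc+\alpha t$, where $t$ is a unit vector orthogonal to $S$. Since $P_\perp XS=0$,

$$Ys=WZ^\top s+\alpha Aw,\qquad w=P_\perp Xt.$$

If $\alpha=0$, no move is needed. If the request violates spreadness, the player stops. Otherwise it makes the data move $t$. By the invariant, $Aw/\|w\|$ is uniform on the unit sphere orthogonal to $W$, independently of $X$ and $w$. The player can therefore sample this vector itself.

In each case, conditioning on one more image vector preserves the invariant. Finally, treat the output as a request for $Y^\top\hat a$. At most $K$ moves are made, and $A^\top\hat a\in\operatorname{span}Q$. ∎

## Appendix C. Proofs for Section 3.2

In the first two lemmas, $Q$ and $Z$ are fixed and satisfy (R1).

### C.1 The posterior of one sample

For $b\in\{0,1/\theta\}^n$ put $\Sigma(b)=Q^\top\operatorname{diag}(b)Q$, and let

$$\mathcal R=\{b:\|\Sigma(b)-I\|\le1/2\}.$$

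For $b\in\mathcal R$, let $\varphi_i(b)$ be the density of $\mathsf N(0,\Sigma(b))$ at $Z_i$. Let $\pi_i$ be the probability measure on $\mathcal R$ proportional to $\mathbb P(b)\varphi_i(b)$.

The column $Fe_i$ depends on $B$ only through its $i$th column. When that column lies in $\mathcal R$,

$$|F_{ji}|\le C\zeta,\qquad\|Fe_i\|\le C\sqrt N.\tag{C.1}$$

**Lemma C.1.** *For $j\ne l$,*

$$|\mathbb E_{\pi_i}\bar b_{ji}|+|\mathbb E_{\pi_i}\bar b_{ji}\bar b_{li}|\le C\zeta^2,\qquad|\mathbb E_{\pi_i}F_{ji}|\le C\zeta^3.$$

**Proof.** For unit $u$ we have $\sum_j(Q_j^\top u)^4\le N/n$. Hoeffding's inequality and (T1) give

$$\mathbb P\big(\|\Sigma(b)-I\|>1/4\big)\le2\cdot9^Ke^{-cn/N}.\tag{C.2}$$

Let $\mathcal R_j$ be the set of $b$ that lie in $\mathcal R$ for both values of the $j$th coordinate. Changing that coordinate changes $\Sigma(b)$ by at most $CN/n$. So $\mathcal R_j$ contains the complement of the event in (C.2). Since $e^{-CN}\le\varphi_i\le e^{CN}$ on $\mathcal R$,

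$$\pi_i(\mathcal R\setminus\mathcal R_j)\le e^{CN-cn/N}\le n^{-10}.$$

This part contributes negligibly to all three expectations.

On $\mathcal R_j$, condition on all coordinates except the $j$th. The two possible covariance matrices are $\Sigma^0$ and $\Sigma^1=\Sigma^0+\theta^{-1}Q_jQ_j^\top$. Put

$$a=\theta^{-1}Q_j^\top(\Sigma^0)^{-1}Q_j,\qquad h^e=Q_j^\top(\Sigma^e)^{-1}Z_i\quad(e=0,1).$$

Then $0\le a\le C\zeta^2$ and $|h^0|\le2\zeta$. The rank-one update formulas give

$$h^1=\frac{h^0}{1+a},\qquad\frac{\varphi_i^1}{\varphi_i^0}=(1+a)^{-1/2}\exp\Big(\frac{(h^0)^2}{2\theta(1+a)}\Big)=1+O(\zeta^2).$$

The prior mean of $\bar b_{ji}$ is zero, so its conditional mean under $\pi_i$ is $O(\zeta^2)$. Moreover $\bar b_{li}$ is fixed by the conditioning, and $F_{ji}=\bar b_{ji}h^0+O(\zeta^3)$. All three bounds follow. ∎

### C.2 The covariance of the weighted sums

**Lemma C.2.** *Fix $B$ with all columns in $\mathcal R$. Fix a balanced $T$ with $k\le K$ orthonormal columns. Given $B$ and $X^\top Q=Z$, the matrix $P_\perp XT$ is Gaussian on $\operatorname{range}(P_\perp)\otimes\mathbb R^k$ with mean $P_\perp FT$. Its covariance $\Gamma_T$ satisfies*

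$$\|\Gamma_T-I\|\le C\sqrt{K/n},\qquad|\log\det\Gamma_T|\le CK\sqrt n.$$

**Proof.** Under this conditioning the $x_i$ are independent Gaussians. The mean of $x_i$ is $D_iQ\Sigma_i^{-1}Z_i$, and its covariance is $V_i=D_i-D_iQ\Sigma_i^{-1}Q^\top D_i$. Since $P_\perp Q=0$ and $V_iQ=0$, the vector $P_\perp x_i$ has mean $P_\perp Fe_i$ and covariance

$$V_i=P_\perp\big(I+\bar D_i-\bar D_iQ\Sigma_i^{-1}Q^\top\bar D_i\big)P_\perp.$$

Hence $\Gamma_T=\sum_iV_i\otimes T_iT_i^\top$. Because $\sum_iT_iT_i^\top=I$, the operator $\Gamma_T-I$ is a compression of $E_1-E_2$, where

$$E_1=\sum_i\bar D_i\otimes T_iT_i^\top,\qquad0\preceq E_2\preceq2E_3,\qquad E_3=\sum_i\bar D_iP\bar D_i\otimes T_iT_i^\top.$$

The operator $E_1$ is block diagonal, so balancedness gives $\|E_1\|\le n^{-1/2}$.

The $(j,l)$ block of $E_3$ is $P_{jl}\sum_i\bar b_{ji}\bar b_{li}T_iT_i^\top$. The diagonal blocks have norm at most $CN/n$. The off-diagonal part has norm at most $n^{-1/2}\|P\|_F\le\sqrt{K/n}$. This proves the first bound.

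Also $\operatorname{tr}E_3\le CK^2$. So the nuclear norm of $\Gamma_T-I$ is at most $K\sqrt n+CK^2\le CK\sqrt n$. The second bound follows from $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. ∎

### C.3 Proof of Proposition 3.3

Condition on the player's randomness and on the vectors $\xi$. These are independent of $X$. Fix a transcript $h$ of the earlier moves that satisfies (R1) and after which the player makes a data move. It determines $Q,Z,S$ and $T$. Let $\pi=\bigotimes_i\pi_i$.

**Step 1: concentration under $\pi$.** Let $\mathcal G_h$ be the set of $B\in\mathcal R^m$ for which $T$ is balanced and all rows of $FT$ have norm at most $1/N$.

Fix a unit vector $u$ and put $s=Tu$. Then $\|s\|=1$ and $\sum_is_i^4\le\tau$. By Lemma C.1, the sums $\sum_i\bar b_{ji}s_i^2$ and $\sum_i\bar b_{ji}\bar b_{li}s_i^2$ have means $O(\zeta^2)=o(n^{-1/2})$. By Hoeffding's inequality and (3.2), each exceeds $1/(2\sqrt n)$ in absolute value with probability at most

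$$2e^{-c/(n\tau)}\le2e^{-cL^2\Lambda}.$$

Likewise $\sum_iF_{ji}s_i$ has mean $O(\sqrt m\,\zeta^3)=O(N^{-3})$. By (C.1), it exceeds $1/(2N)$ in absolute value with probability at most

$$2e^{-cn/N^4}\le2e^{-cN\Lambda}.$$

A union bound over $j,l$ and the net in (T1) gives

$$\pi(\mathcal G_h)\ge1-e^{-2\Lambda}.\tag{C.3}$$

The columns of $F$ are independent under $\pi$. Therefore

$$\mathbb E_\pi\|FS\|_F^2\le\|\mathbb E_\pi F\|_F^2+\sum_i\|S_i\|^2\,\mathbb E_\pi\|Fe_i\|^2\le Cnm\zeta^6+CKN=o(\Lambda).$$

By Markov's inequality, the set $\mathcal G'_h=\mathcal G_h\cap\{\|FS\|_F^2\le\Lambda/4\}$ has $\pi(\mathcal G_h')\ge1/2$.

**Step 2: the likelihood of the transcript.** Let $\mathcal A_h$ be the set of $B\in\mathcal R^m$ for which $S$ is balanced. It contains $\mathcal G_h$. It also contains the true $B$ whenever the state is regular.

Discard each observed functional that is a linear combination of earlier ones. The remaining functionals span the same space as the coordinates of $(X^\top Q,\,P_\perp XS)$, whose observed value is $(Z,0)$. For $B\in\mathcal A_h$ this pair is nondegenerate, by Lemma C.2. So Lemma A.1(b) gives the density of the transcript, given $B$, as

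$$p_B(h)=J(h)\,\Psi(B)\prod_i\varphi_i(Be_i).$$

Here $J(h)$ does not depend on $B$, and

$$\Psi(B)=\det(\Gamma_S)^{-1/2}\exp\Big(-\tfrac12\big\langle P_\perp FS,\ \Gamma_S^{-1}P_\perp FS\big\rangle\Big).$$

By (3.2), $K\sqrt n\le\Lambda/L^2$. Lemma C.2 then shows that $\Psi\le e^{\Lambda/4}$ on $\mathcal A_h$ and $\Psi\ge e^{-\Lambda/2}$ on $\mathcal G_h'$.

**Step 3: change of measure.** Combining these bounds with (C.3),

$$\sum_{B\in\mathcal A_h\setminus\mathcal G_h}\mathbb P(B)p_B(h)\le2e^{-2\Lambda+3\Lambda/4}\sum_{B\in\mathcal G'_h}\mathbb P(B)p_B(h).$$

Integrate over $h$. The sum on the right integrates to at most one. The integral on the left bounds the probability that the proposition fails. That probability is therefore at most $e^{-\Lambda}$. ∎

## Appendix D. Proofs for Section 3.3

**Proof of Proposition 3.4.** It is very likely that $|\operatorname{tr}\bar D_i|\le L\sqrt n$ for all $i$. We restrict to such $B$. The empty state is regular. So it suffices to show that a given move leads from a regular state to an irregular one with probability at most $e^{-cL^2}$.

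**The law of the new direction.** Condition on $B$ and the history. We claim that, outside the exceptional event of Proposition 3.3, $w$ is Gaussian with mean $\bar w$ and

$$\|\bar w\|_\infty\le1,\qquad\|\bar w\|\le2\sqrt n/N,\qquad\|\operatorname{Cov}(w)-P_\perp\|\le C\sqrt{K/n}.\tag{D.1}$$

This is immediate for a random move, which also preserves (R3).

For a data move, Proposition 3.3 gives (R3) for the new state, and also $\|FT\|_F\le\sqrt n/N$. By Lemma A.1(a), $w$ is the last column of the Gaussian matrix in Lemma C.2, conditioned on the other columns being zero. Its covariance is a Schur complement of $\Gamma_T$, which gives the last bound in (D.1). Its mean is

$$\bar w=Ft-PFt-\Gamma_{tS}\Gamma_S^{-1}(P_\perp FS),$$

where $\Gamma_{tS}$ is the off-diagonal block of $\Gamma_T$. The entries of the first term are at most $1/N$. Those of the second are at most $\sqrt{N/n}\,\|Ft\|\le N^{-1/2}$. The third term has norm at most $C\sqrt K/N$. Since $\|P_\perp Ft\|\le\sqrt n/N$, this proves (D.1).

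**The new column of $Q$.** By (D.1) and (T2), very likely $\|w\|\ge\sqrt n/2$ and $\|w\|_\infty\le L/2$. This gives the first half of (R1).

**The new column of $\Sigma_i-I$.** This column is

$$\big(Q^\top\bar D_iw/\|w\|,\ \ w^\top\bar D_iw/\|w\|^2\big).$$

By (D.1), Gaussian tail bounds and (T2), very likely

$$\|Q^\top\bar D_iw\|\le C\big(\sqrt n/N+L\sqrt K\big),$$

$$|w^\top\bar D_iw|\le|\operatorname{tr}\bar D_i|+C\big(K+\sqrt{Kn}+n/N^2+L\sqrt n\big).$$

The column therefore has norm at most $C/N\le1/(4\sqrt K)$. This gives (R2).

**The new column of $Z$.** It remains to show that very likely $|w^\top x_i|\le L\sqrt n/2$. For a random move this holds because $\xi$ is independent of $X$, and very likely $\|x_i\|\le C\sqrt n$.

For a data move put $u=P_\perp x_i$, so that $w^\top x_i=w^\top u$. In the setting of Lemma C.2, the cross-covariance of $P_\perp XT$ and $u$ is $V_i\otimes T_i$. Its norm is at most $C\sqrt\tau$. After the further conditioning on $P_\perp XS=0$, we get

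$$\|\operatorname{Cov}(w,u)\|\le C\sqrt\tau,\qquad\|\mathbb Eu\|\le\|Fe_i\|+C\sqrt\tau\,\|FS\|_F\le C\sqrt N.$$

Since $n\tau=o(1)$ by (3.2),

$$|\mathbb E\,w^\top u|\le C\sqrt{n/N}+Cn\sqrt\tau\le\sqrt n.$$

The pair $(w,u)$ is Gaussian with covariance at most $CI$. Applying (T2) to it completes (R1). A union bound over samples and moves finishes the proof. ∎

## Appendix E. Proofs for Section 3.4

Work in the coordinates of the game, and put $\gamma=n^{-3/10}$. The next two lemmas hold on the events in (T3) and (T4), for every $Q$ satisfying (R1).

**Lemma E.1 (Separated queries are spread).** *Let $p_1,\dots,p_k$, with $k\le K$, be unit vectors in $\operatorname{span}Q$ such that $\|p_a\pm p_{a'}\|\ge\gamma$ for $a\ne a'$. Then the Gram matrix of the vectors $s_a=\operatorname{sign}(X^\top p_a)$ is at least $(m\gamma/L)I$. In particular, these weights are spread.*

**Proof.** Let $x$ be a fresh sample with support vector $b$. By (C.2), $b\in\mathcal R$ with probability at least $1/2$. Given such $b$, the signs of $p_a^\top x$ are distributed as those of $\tilde p_a^\top g$, where $g$ is standard Gaussian and $\tilde p_a$ is the normalization of $\Sigma(b)^{1/2}Q^\top p_a$. As $\Sigma(b)$ has condition number at most $3$, we have $|\tilde p_a^\top\tilde p_{a'}|\le1-c\gamma^2$ for $a\ne a'$.

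The conditional Gram matrix of the signs has entries

$$\frac2\pi\arcsin(\tilde p_a^\top\tilde p_{a'})=\sum_{l\text{ odd}}c_l\,(\tilde p_a^\top\tilde p_{a'})^l,\qquad c_l\ge c\,l^{-3/2}.$$

Each entrywise power is positive semidefinite. For $l\ge CL/\gamma^2$, its off-diagonal entries are at most $1/n$, so it is at least $I/2$. Summing over these $l$ shows that the population Gram matrix is at least $(c\gamma/\sqrt L)I$.

By (T3), the empirical Gram matrix divided by $m$ differs from it by at most $CK/\sqrt n\le Cn^{-5/12}$ in norm. This proves the first claim. For $s=\sum_a\alpha_as_a$ we then have

$$\|s\|_\infty^2\le K\|\alpha\|^2\le\frac{KL}{m\gamma}\|s\|^2\le\tau\|s\|^2.\qquad∎$$

**Lemma E.2.** *At every unit $q\in\operatorname{span}Q$, each Riemannian subgradient has norm at most $C\sqrt{nL/m}$.*

**Proof.** We have $\|q\|_\infty^2\le N/n$. Let $D=\operatorname{diag}(b)$ for a fresh $b$, and let $\psi(u)=\max(u,1/2)^{-1/2}$. Hoeffding's inequality gives $\mathbb P(q^\top Dq<1/2)\le e^{-cn/N}$. So every population subgradient is within $Ce^{-cn/N}$ of

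$$\sqrt{2/\pi}\;\mathbb E\big[\psi(q^\top Dq)Dq\big].$$

Since $\psi$ is Lipschitz, $\mathbb E[b_j\psi(q^\top Dq)]=\mathbb E\psi(q^\top Dq)+O(q_j^2)$. The component orthogonal to $q$ thus has norm $O(N/n)$. By (3.1), $N/n\le\sqrt{n/m}$. Now apply (T4). ∎

**Proof of Theorem 3.5.** Let the player stop if a request would violate spreadness. Work on the very likely event where (T3), (T4) and the conclusion of Proposition 3.4 hold.

(a) Use the coupling of Proposition 3.2. Each query point, in the coordinates of the game, lies in $\operatorname{span}Q$ before its sign vector is submitted. By Lemma E.1, the player never stops while the points are separated. The bound follows from (R1).

(b) By rotation invariance we may take $A=I$. The initialization is a random move, and each subgradient is a data move. We show by induction that the iterates are $\gamma$-separated up to sign.

Suppose $q^{(0)},\dots,q^{(k)}$ are separated. They lie in the current $\operatorname{span}Q$. By Lemma E.1 the next data move is legal, and the new sign vector has distance at least $\sqrt{m\gamma/L}$ from $\operatorname{span}S$. The proof of Proposition 3.4 also gives $\|w\|\ge\sqrt n/2$. With Lemma E.2,

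$$\|P_\perp v^{(k)}\|\ge\frac12\sqrt{\frac{\gamma n}{Lm}}\ge\frac{c\sqrt\gamma}{L}\,\|v^{(k)}\|.$$

Let $h=\eta_k\|v^{(k)}\|\ge n^{-1/8}$. Then

$$\|P_\perp q^{(k+1)}\|\ge\frac h{\sqrt{1+h^2}}\cdot\frac{c\sqrt\gamma}L\ge\frac{c\,n^{-11/40}}L\ge\gamma.$$

So $q^{(k+1)}$ is separated from all earlier iterates and their negatives. The bound again follows from (R1).

(c) At most $K/8+1$ steps have length at least $n^{-1/8}$, and (b) applies to them. Each later step moves the iterate by at most $h_0\lambda^k$. These steps have total length at most

$$\frac{n^{-1/8}}{1-\lambda}\le\frac{Kn^{-1/8}}L\le\frac{n^{-1/24}}{L^3}.$$

Adding $L\sqrt{K/n}\le n^{-11/24}$ proves the claim. ∎

## Appendix F. Proofs for Section 3.5

**The method.** Put $r=\lceil L^{24}n^3/m\rceil\le n$ and $\kappa=3/\theta-3$. Split the samples into batches of size $m_0=\lfloor m/(2L^4)\rfloor$. Draw $G\in\mathbb R^{n\times r}$ with independent $\mathsf N(0,1/r)$ entries.

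Given $U\in\mathbb R^{n\times r}$, put $M=UG^\top$. Take a fresh batch and independent random signs $\epsilon_i$, and define

$$\omega_i=y_i^\top My_i-\operatorname{tr}M+\epsilon_iL^2\|M\|_F,\qquad H(U)=\frac1\kappa\Big(\frac1{m_0}\sum_i\omega_iy_iy_i^\top-M-M^\top\Big).$$

The random signs serve only to make the run spread. The method has two phases.

1. Start from a standard Gaussian $U$. Repeat $U\leftarrow H(U)G$ for $\lceil L\rceil$ steps.
2. Keep $U$ fixed and start from a standard Gaussian $w\in\mathbb R^n$. Repeat $w\leftarrow H(U)w$ for $\lceil L^4\rceil$ steps, each with a fresh batch. Output $w/\|w\|$.

The weights $\omega_i$ are computed from $Y^\top U$ and $Y^\top G$. Applying $H(U)$ to a vector takes two more products. The total is $O(rL)$, so we may take $K=\lfloor(n^3/m)L^{26}\rfloor$.

**Proof of Theorem 3.6.** By rotation invariance take $A=I$. All estimates below hold simultaneously with probability $1-o(1)$. In particular,

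$$\|G\|\le3\sqrt{n/r},\qquad\|G_j\|^2=1+O\big(\sqrt{L/r}\big)\ \text{ for every row }G_j.$$

**Sampling error.** Put $d_j=U_j^\top G_j$ and $\sigma=\|U\|_F/\sqrt n$. Independence of the coordinates gives

$$\mathbb E\,\omega_ix_ix_i^\top=M+M^\top+\kappa\operatorname{diag}(d).$$

Hence $H(U)=\operatorname{diag}(d)+E$ with $\mathbb EE=0$.

Let $u,v$ be unit vectors independent of the batch, and let $p=10L$. By (T2) and Hölder's inequality, $\omega_i(u^\top x_i)(v^\top x_i)$ has $L^p$ norm at most $CL^3\|M\|_F$. The Marcinkiewicz–Zygmund and Markov inequalities give $|u^\top Ev|\le L^4\|M\|_F/\sqrt{m_0}$, except with probability $n^{-10}$. Since $\|M\|_F\le3n\sigma/\sqrt r$,

$$|u^\top Ev|\le\frac{\delta\sigma}{\sqrt n},\qquad\delta=3L^4\sqrt{\frac{n^3}{rm_0}}\le CL^{-6}.\tag{F.1}$$

We use (F.1) for $O(n^2)$ pairs in each step.

**Phase 1.** Initially $\sigma\le2\sqrt r$ and $d_j=\|G_j\|g_j$, where the $g_j$ are independent standard Gaussians. One step gives $U^+=\operatorname{diag}(d)G+EG$. Apply (F.1) with $u=e_j$ and with $v$ parallel to a column of $G$ or to $GG^\top e_j$. This yields

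$$\sigma^+\le2\|d\|_\infty+2\delta\sigma,\qquad\|d^+-d\|_\infty\le C\sqrt{L/r}\,\|d\|_\infty+6\delta\sigma/\sqrt r.$$

By induction, after $k\le\lceil L\rceil$ steps we have $\|d\|_\infty\le L$ and $\sigma\le4L+2\sqrt r(2\delta)^k$. Summing the increments of $d$, the phase ends with

$$\sigma\le5L,\qquad\|d-g\|_\infty\le C\big(L^{5/2}/\sqrt r+\delta\big)\le CL^{-6}.$$

The largest $|g_j|$ exceeds $2$, and its relative gap to the second largest is of order $1/L$ in probability. After relabeling, $|d_1|\ge1$ and $|d_j|\le(1-L^{-2})|d_1|$ for $j>1$.

**Phase 2.** By (F.1), $\|Ew\|_\infty\le\beta|d_1|\,\|w\|/\sqrt n$ with $\beta=CL^{-5}$. Let $\alpha=\|w-w_1e_1\|/|w_1|$. Initially $\alpha\le L\sqrt n$. While this bound holds,

$$\alpha^+\le\frac{(1-L^{-2})\alpha+\beta(1+\alpha)}{1-\beta(1+\alpha)/\sqrt n}\le\Big(1-\frac1{2L^2}\Big)\alpha+2\beta.$$

So the bound persists, and after $\lceil L^4\rceil$ steps $\alpha\le CL^{-3}$. The output is within $1/L$ of $\pm e_1$.

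**Spreadness.** On each batch, (T2) shows that all $|\omega_i|$ lie between $\frac12L^2\|M\|_F$ and $\frac32L^2\|M\|_F$. Also $\sum_ix_ix_i^\top\succeq(m_0/2)I$. The weights used on the batch have the form $(\omega_i\,v^\top x_i)_i$. Here $v$ ranges over a subspace of dimension at most $r$ that is independent of the batch. The projection of each $x_i$ onto this subspace has squared norm at most $Cr$. Every such weight vector $s$ therefore satisfies

$$\|s\|_\infty^2\le\frac{Cr}{m_0}\|s\|^2\le\tau\|s\|^2.$$

The batches are disjoint, so the same bound holds on the span of all the weights. ∎
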